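# Single source unsplittable flows with sublogarithmic error for few destinations and for random demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let x be a flow that serves k demands from a common source in an acyclic digraph with m arcs. Morell and Skutella asked for an unsplittable flow y that is close to x on every arc, from above and from below. The best general bound, due to Kumar and Swamy, is $|y_a-x_a|=O(\log k)\,d_{\max}$, where $d_{\max}$ is the largest demand. We improve it in two settings, both for arbitrary acyclic digraphs.

First, if all commodities share a destination, then x is a convex combination of unsplittable flows with error at most $(4\log^*k+1)\,d_{\max}$, whatever the demands are. One of no larger cost than x can be found in polynomial time. For τ destination nodes the bound is multiplied by τ.

Second, for arbitrary destinations, suppose that x arises from fixed splitting ratios and that any given list of demands is assigned to the commodities in random order. Then, with high probability, error $O(\sqrt{\log(m+k)})\,d_{\max}$ is attainable, without a cost guarantee. A similar bound holds for randomly perturbed demands. We do not improve the worst-case bound for many destinations.

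**Keywords** Network flow · Unsplittable flow · Rounding · Discrepancy

## 1 Introduction

Much of the usefulness of network flows rests on the fact that a fractional flow can be made integral while changing each arc by less than one unit; see the textbook [1]. This paper studies how much of that fact survives when flow travels in indivisible pieces of different sizes.

### 1.1 Problem setting and notation

We are given an acyclic digraph $D=(V,A)$ with m arcs, a source s, and $k\ge2$ commodities. Commodity i has a destination $t_i\ne s$ and a demand $d_i>0$. Destinations may coincide. We write $d_{\max}:=\max_i d_i$.

For $z\in\mathbb R^A$ and $M\subseteq A$, let $z(M):=\sum_{a\in M}z_a$ and $\|z\|:=\max_a|z_a|$. The *excess* of z at node v is $z(\delta^{\rm in}(v))-z(\delta^{\rm out}(v))$. A *flow for* a set S of commodities is a vector $x\ge0$ with excess $\sum_{i\in S:\,t_i=v}d_i$ at each $v\neq s$. If S is not mentioned, it consists of all commodities. A *circulation* has excess zero everywhere, and its entries may have either sign.

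We use the integrality of flows in the following form (see [1]).

**Theorem 1** *Let $z\ge0$ have integral excesses. Then z is a convex combination of integral vectors F with the same excesses and $\lfloor z_a\rfloor\le F_a\le\lceil z_a\rceil$ for all $a\in A$. Any linear function can be minimized over these vectors in polynomial time.*

A random vector F drawn from such a convex combination is called a *rounding* of z. Thus $F-z$ is a circulation with mean zero and norm at most 1.

### 1.2 Single source unsplittable flows

An *unsplittable flow*, a notion due to Kleinberg [8], selects one s-$t_i$-path $P_i$ for every commodity. Identifying paths with their incidence vectors, we write it as $y=\sum_i d_iP_i$. Its *error* with respect to a flow x is $\|y-x\|$. For arc costs $c\in\mathbb R^A$, its cost is $c(y):=\sum_a c_ay_a$.

### 1.3 Related literature

Each side of the error can be controlled on its own. Dinitz, Garg, and Goemans [4] achieve $y_a\le x_a+d_{\max}$ on all arcs, and Morell and Skutella [12] achieve $y_a\ge x_a-d_{\max}$. For both sides at once, the latter authors prove the following.

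**Theorem 2** ([12]) *Every flow x admits an unsplittable flow y with $x_a/2-d_{\max}\le y_a\le 2x_a+d_{\max}$ for all $a\in A$.*

Building on [9, 14], they also obtain error $d_{\max}$ at no extra cost when the demands form a divisibility chain. Their conjecture that error $d_{\max}$ is always attainable was refuted by Bérczi, Liu, Reis, and Tarnawski [3]. Goemans' conjecture, which combines the upper bounds with $c(y)\le c(x)$, was refuted by Rybin; see [3].

To our knowledge, both conjectures remain open with $O(d_{\max})$ in place of $d_{\max}$. In this form they hold for planar digraphs [17] and for series-parallel digraphs [11]. Swamy et al. [16] show that a general two-sided guarantee can be made cost-preserving by doubling the error. The strongest general result is due to Kumar and Swamy, who report that Garg et al. obtained the same error bound independently.

**Theorem 3** ([10]) *For every flow x and nonnegative costs c, an unsplittable flow y with $c(y)\le c(x)$ and $\|y-x\|=O(\log k)\,d_{\max}$ can be found in polynomial time.*

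We know of no better bound for arbitrary acyclic digraphs and demands, even when there is only one destination node.

### 1.4 Contribution and outline

Call an instance *homogeneous* if every destination node requests the same multiset of demands. Every instance with a single destination node is homogeneous. Let $\log^*k$ be the number of times $\log_2$ has to be applied to k to reach a value of at most 1. In Sect. 2 we prove:

**Theorem 4** *In a homogeneous instance, every flow x is a convex combination of unsplittable flows y with*

$$|y_a-x_a|\ \le\ (4\log^*k+1)\,d_{\max}\qquad\text{for all }a\in A.$$

*For rational data and arbitrary costs c, such a flow y with $c(y)\le c(x)$ can be found in polynomial time.*

The factor is at most 21 for all $k\le2^{65536}$. Treating the destinations separately gives a statement about all instances.

**Corollary 1** *In an arbitrary instance, let $\tau_a$ be the number of destination nodes reachable from the head of arc a. Both assertions of Theorem 4 hold with the bound $|y_a-x_a|\le\tau_a(4\log^*k+1)\,d_{\max}$.*

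This improves Theorem 3 whenever there are $o(\log k/\log^*k)$ destination nodes.

Section 3 allows any number of destinations, but takes the demands to be random. *Splitting ratios* are numbers $p_a\ge0$ with $p(\delta^{\rm in}(v))=1$ for all $v\ne s$. They define a random walk that runs backward to s, leaving each node along the incoming arc a with probability $p_a$. Let $g^v_a$ be the probability that the walk started at v uses a. Then $g^v$ is a unit s-v-flow, and the ratios turn any demand vector d into the flow

$$x=\sum_{i=1}^k d_i\,g^{t_i}.\tag{1}$$

Every flow has this form: take $p_a=x_a/x(\delta^{\rm in}(v))$ for $a\in\delta^{\rm in}(v)$ whenever the denominator is positive.

**Theorem 5** *Fix the digraph, the destinations, the splitting ratios, and numbers $\bar d_1,\dots,\bar d_k>0$. Let $N:=m+k$, draw d in one of the two ways below, and define x by (1). With probability at least $1-1/N$, there is an unsplittable flow y with the stated error.*

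*(a) If d is a uniformly random permutation of $\bar d$, then $\|y-x\|=O(\sqrt{\log N})\,d_{\max}$.*

*(b) If the $d_i$ are independent and uniform on $[\bar d_i,(1+\sigma)\bar d_i]$, where $0<\sigma\le1$, then $\|y-x\|=O(\sqrt{\log N}+\sigma^{-1}\log\log N)\,d_{\max}$.*

The implied constants are absolute. Part (b) is a smoothed bound in the sense of Spielman and Teng [15]. If m is polynomial in k, it says that random relative perturbations of order $\log\log k/\sqrt{\log k}$ bring the error of any instance down to $O(\sqrt{\log k})\,d_{\max}$, with high probability.

Both proofs hold back a small reserve of commodities with nearly equal demands. The other commodities are routed first, and most of their error is passed on to the fractional flow of the reserve. Since its demands are nearly equal, the reserve can be routed much more accurately and needs a far smaller reserve of its own.

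Several ingredients have precedents. Holding back a reserve is the idea of the absorption method [13]. Kumar and Swamy [10] use the paths of an integral flow only partially and return the unused part to a fractional flow, and we do so as well. Splitting an integral flow by rounding is the decomposition argument of Baum and Trotter [2], and grouping demands by powers of two goes back to [9, 14]. Our union bound over cuts is modelled on Karger's [7].

Section 4 lists open questions.

### 1.5 Preliminaries

Nodes that cannot be reached from s carry no flow and are deleted. Since D is acyclic, flows decompose into paths. Hence every flow for S can be written as $\sum_{i\in S}d_if_i$ with unit s-$t_i$-flows $f_i$. In particular, we may partition the commodities, treat each part separately, and add up the errors. Integral flows decompose into paths of weight one.

## 2 Unsplittable flows for homogeneous instances

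Let T be the set of destination nodes, and let $d_1,\dots,d_n$ be the list of demands requested by each of them. Thus $k=n|T|$. The $|T|$ commodities belonging to entry i of the list form *item* i. For a nonempty set S of items, put $d(S):=\sum_{i\in S}d_i$ and $\mu(S):=d(S)/|S|$.

A *b-flow* sends b units from s to every node of T, so a flow for S is a $d(S)$-flow. A *route* is an integral 1-flow, that is, a sum of one path to each node of T. An integral b-flow is a sum of b routes. Giving each item $i\in S$ a route $R_i$ yields the unsplittable flow $\sum_{i\in S}d_iR_i$.

### 2.1 Distributing items over an integral flow

The first lemma halves the relative error repeatedly. The additive price of each halving is only the spread of the demands.

**Lemma 1** *Let B be a nonempty set of items whose demands lie in a half-open interval I of length η. Let F be an integral $|B|$-flow and $\ell\ge1$ an integer. There are a random unsplittable flow y for B and a random circulation e with $\mathbb E[e]=0$ such that always*

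$$\|e\|\le\ell\eta\qquad\text{and}\qquad y\ \le\ \bigl(\mu(B)+2^{-\ell}\eta\bigr)F+e.$$

*Proof* For $j=0,\dots,\ell$, cut I into $2^j$ half-open intervals of equal length. They divide B into at most $2^j$ nonempty *parts of level j*. We give each part S an integral $|S|$-flow $F_S$ such that the flows of each level sum to F. We start with $F_B:=F$.

A part that is not divided at the next level keeps its flow. Suppose that a part S of level j is divided into $S'$ and $S''$. Let $F_{S'}$ be a rounding of the $|S'|$-flow $\frac{|S'|}{|S|}F_S$. Since $F_S$ is integral, $F_{S'}\le F_S$, and we put $F_{S''}:=F_S-F_{S'}$. Then

$$\mu(S')F_{S'}+\mu(S'')F_{S''}-\mu(S)F_S=\bigl(\mu(S')-\mu(S'')\bigr)\Bigl(F_{S'}-\tfrac{|S'|}{|S|}F_S\Bigr).\tag{2}$$

This is a circulation with mean zero and norm at most $2^{-j}\eta$. Let e be the sum of all circulations (2). Each of the levels $0,\dots,\ell-1$ contributes at most η to its norm. By telescoping, the parts of level ℓ satisfy

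$$\sum_S\mu(S)F_S=\mu(B)F+e.$$

For each such part S, split $F_S$ into $|S|$ routes and hand them to the items of S arbitrarily. Every $i\in S$ has $d_i\le\mu(S)+2^{-\ell}\eta$, which gives the bound on y. □

### 2.2 Passing the error to a reserve

The term $2^{-\ell}\eta F$ can be large on heavily loaded arcs. We now move it into the flow of a reserve.

**Lemma 2** *Let $\ell\ge2$ be an integer and $\varepsilon:=2^{-\ell}/\ell$. Let S be a nonempty set of items whose demands lie in a half-open interval $I\subseteq(\frac12,1]$ of length $1/\ell$, and let x be a flow for S. Then there are a nonempty set $S'\subseteq S$ with demands in a half-open subinterval of length ε, a random unsplittable flow y for $S\setminus S'$, and a random flow $x'$ for $S'$ such that*

$$\mathbb E[y+x']=x\qquad\text{and always}\qquad\|y+x'-x\|\le2+\varepsilon.$$

*Proof* Cut I into $2^\ell$ intervals of length ε. Let $S'$ consist of the items in a most populated one, and let $B:=S\setminus S'$. If B is empty, take $y:=0$ and $x':=x$. Otherwise, note that

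$$d(S')\ \ge\ \tfrac12\,2^{-\ell}|S|\ \ge\ \varepsilon|B|.\tag{3}$$

Consider the 1-flow $f:=x/d(S)$, and let F be a rounding of $|B|f$. Apply Lemma 1 with $\eta=1/\ell$ to obtain y and e, and define

$$x':=\bigl(d(S')-\varepsilon|B|\bigr)f\ +\ \bigl((\mu(B)+\varepsilon)F+e-y\bigr).$$

The first summand is nonnegative by (3), and the second by Lemma 1. Since $x=(d(S')+\mu(B)|B|)f$, we have

$$y+x'-x=(\mu(B)+\varepsilon)\,(F-|B|f)+e.\tag{4}$$

The right-hand side is a circulation, so $x'$ is a flow for $S'$. This circulation has mean zero and norm at most $(1+\varepsilon)+1$. □

*Proof of Theorem 4* Assume first that all demands lie in $(\frac12,1]$. Put $\ell_0:=2$ and $\ell_{j+1}:=\ell_j2^{\ell_j}$. As long as $\ell_j<k$, apply Lemma 2 with $\ell=\ell_j$, fix the routes of y, and continue with $S'$ and $x'$. The remaining demands then lie in an interval of length $1/\ell_{j+1}$, as required for the next step. Since $\ell_{j+1}\ge2^{\ell_j}$, there are at most $\log^*k-1$ steps.

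We are left with a set S whose demands differ by at most $1/k$, and a flow $d(S)f$ for S, where f is a 1-flow. Let F be a rounding of $|S|f$. Split F into $|S|$ routes and assign them to the items by a uniformly random bijection. Given F, the resulting flow has mean $\mu(S)F$, so its overall mean is $d(S)f$. As F is a sum of at most k paths, this flow differs from $\mu(S)F$ by at most 1 on each arc. The last step therefore has error at most 2.

Altogether we obtain a random unsplittable flow with mean x and error at most

$$2(\log^*k-1)+\sum_{j\ge1}\frac1{\ell_j}+2\ \le\ 2\log^*k+\tfrac12 .$$

For general demands, group the items by the intervals $(2^{-\gamma-1}d_{\max},\,2^{-\gamma}d_{\max}]$, $\gamma=0,1,\dots$, and apply the above to each nonempty group after scaling. The errors sum to at most $(4\log^*k+1)d_{\max}$. Since the mean is x, this is the desired convex combination.

For the algorithm, choose each rounding so that its term in (2) or (4) has nonpositive cost. This is possible by Theorem 1, because each term has mean zero. In the last step, choose F with $c(F)\le c(|S|f)$ and give cheaper routes to larger demands. This costs no more than a random bijection does on average. Lemma 2 is used only with $\ell<k$, and only nonempty parts have to be stored. Hence there are polynomially many minimum cost flow computations, on numbers of polynomial length. □

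*Proof of Corollary 1* Split x into one flow per destination node and apply Theorem 4 to each. Its proof uses k only as an upper bound on the number of commodities. A destination that is not reachable from the head of a contributes to neither $x_a$ nor $y_a$. □

## 3 Unsplittable flows for random demands

With arbitrary destinations, the flow of the reserve is no longer proportional to x, and it may vanish on arcs where it is needed. We show that it is enough for the reserve to have its share of flow on a family of arc sets derived from cuts.

### 3.1 Test sets

**Lemma 3** *There are families $\mathcal M_1,\mathcal M_2,\dots$ of arc sets, depending only on D and s, such that $|\mathcal M_h|\le(5m)^h$ and the following properties hold.*

*(T1) If $M\in\mathcal M_h$ and e is a circulation, then $e(M)\le h\|e\|$.*

*(T2) Let $\Delta\ge0$, and let $z\in\mathbb R^A$ have nonnegative excess at every node other than s. If $z(M)\ge-h\Delta$ for all h and all $M\in\mathcal M_h$, then there is a circulation e with $\|e\|\le\Delta$ and $z+e\ge0$.*

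*(T3) Given splitting ratios and $M\in\mathcal M_h$, there are a set H of at most h arcs and numbers $\alpha_v,\beta_a\in[0,1]$ such that $g^v(M)=\alpha_v+\sum_{a\in H}\beta_a\,g^v_a$ for all $v\in V$.*

*Proof* Choose disjoint arc sets $H^{\rm in},H^{\rm out}$ of total size $h\ge1$, and prescribe whether or not $s\in U$. Consider the sets $U\subseteq V$ that respect this prescription and satisfy $\delta^{\rm in}(U)=H^{\rm in}$ and $\delta^{\rm out}(U)\supseteq H^{\rm out}$. They are closed under union. If there are any, let $U^*$ be the largest, and put $\delta^{\rm out}(U^*)\setminus H^{\rm out}$ into $\mathcal M_h$. This produces at most $2(2m)^h$ sets. We also put the m singletons into $\mathcal M_1$. For these, (T1) and (T3) are immediate.

Let $z\in\mathbb R^A$, and let $b(U)$ denote its total excess on U. For any U as above, the set $M=\delta^{\rm out}(U)\setminus H^{\rm out}$ satisfies

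$$z(M)=z(H^{\rm in})-z(H^{\rm out})-b(U).\tag{5}$$

For a circulation, $b(U)=0$, which proves (T1).

For (T2), we seek a circulation between the lower bounds $l_a:=\max\{-z_a,-\Delta\}$ and the upper bound Δ. The singletons ensure $l_a\le\Delta$. By Hoffman's circulation theorem [6], it suffices to show $l(\delta^{\rm out}(U))\le\Delta\,|\delta^{\rm in}(U)|$ for every $U\subseteq V$. Put

$$H^{\rm in}:=\delta^{\rm in}(U),\qquad H^{\rm out}:=\{a\in\delta^{\rm out}(U):z_a>\Delta\},\qquad M:=\delta^{\rm out}(U)\setminus H^{\rm out}.$$

With $h:=|H^{\rm in}|+|H^{\rm out}|$, the condition reads $z(M)\ge-h\Delta$.

If $h\ge1$, replace U by the corresponding largest set $U^*$. This adds only nodes of nonnegative excess, so the right-hand side of (5) does not increase, and the hypothesis applies. If $h=0$, no arc enters U. Then either U is empty, or $s\in U$ and $z(M)=b(V\setminus U)\ge0$.

For (T3), let $M=\delta^{\rm out}(U^*)\setminus H^{\rm out}$. Let $\alpha_v$ be the probability that the backward walk from v meets the cut of $U^*$ and that its first cut arc belongs to M. Along a walk, arcs of $\delta^{\rm out}(U^*)$ and of $\delta^{\rm in}(U^*)=H^{\rm in}$ alternate. Thus an arc of M is either the first cut arc, or the previous cut arc lies in $H^{\rm in}$. The Markov property gives

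$$g^v(M)=\alpha_v+\sum_{a\in H^{\rm in}}g^v_a\,\alpha_{{\rm tail}(a)}.\qquad□$$

For a set B of commodities, let $G_B:=\sum_{i\in B}g^{t_i}$. Put $L:=18\ln N$. We call $B\subseteq S$ a *ρ-sample of S* if

$$\tfrac{\rho}{8}\,G_S(M)-Lh\ \le\ G_B(M)\ \le\ 4\rho\,G_S(M)+Lh\qquad\text{for all }h\text{ and }M\in\mathcal M_h.\tag{6}$$

A single path may meet M many times, so a direct concentration bound would be too weak to establish (6). Property (T3) removes this difficulty.

**Lemma 4** *Let S be a fixed nonempty set of commodities. Let $B\subseteq S$ be chosen either by independent inclusion or uniformly among the subsets of a given size. If all inclusion probabilities lie between $\rho/4-1/|S|$ and $2\rho+1/|S|$, then B is a ρ-sample of S with probability at least $1-N^{-3}$.*

*Proof* For $\varphi\in[0,1]^S$, let $X:=\sum_{i\in B}\varphi_i$ and $\Phi:=\sum_{i\in S}\varphi_i$. Then $\rho\Phi/4-1\le\mathbb EX\le2\rho\Phi+1$. For $u\in[0,1]$ we have $\exp(u)\le1+2u$ and $\exp(-u)\le1-u/2$. For independent inclusion, this gives

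$$\mathbb E\exp(X)\le\exp(2\,\mathbb EX)\qquad\text{and}\qquad\mathbb E\exp(-X)\le\exp(-\mathbb EX/2).$$

The same bounds hold for sampling with replacement. They carry over to sampling without replacement, since this does not increase the mean of any continuous convex function of the sum [5, Theorem 4]. By Markov's inequality, for every $\theta>0$,

$$\tfrac\rho8\Phi-\theta-2\ \le\ X\ \le\ 4\rho\Phi+\theta+2\tag{7}$$

fails with probability at most $2\exp(-\theta)$.

Let $\theta_0:=7\ln N$. For every arc a, apply (7) to $\varphi_i=g^{t_i}_a$ with $\theta=\theta_0$. For every $M\in\mathcal M_h$, apply it to the numbers $\varphi_i=\alpha_{t_i}$ from (T3) with $\theta=h\theta_0$. Since $N\ge3$, the total failure probability is at most

$$2mN^{-7}+2\sum_{h\ge1}(5mN^{-7})^h\ \le\ 22N^{-6}\ \le\ N^{-3}.$$

If none of these inequalities fails, combine them with the coefficients in (T3). This yields (6), because the additive terms sum to at most $(h\theta_0+2)+h(\theta_0+2)\le Lh$. □

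### 3.2 A chain of reserves

Define $\kappa_0:=0$, $\kappa_{j+1}:=\lfloor3\kappa_j/2\rfloor+1$, and $\rho_j:=2^{-\kappa_j}$. Then

$$\tfrac12\rho_j^{3/2}\ \le\ \rho_{j+1}\ \le\ \tfrac12\rho_j.\tag{8}$$

Let J be the first index with $\rho_J\le1/k$. We have $1\le J\le k$ and $J=O(\log\log N)$. The next statement is deterministic.

**Proposition 1** *Let S be a set of commodities with demands in $[1,4]$, and let $q\ge1$. Suppose that S is partitioned into possibly empty sets $B_0,\dots,B_J$ such that, for every j,*

*(i) $B_j$ is a $\rho_j$-sample of S, and*

*(ii) the demands in $B_j$ are covered by at most q intervals of total length at most $4\rho_j$.*

*Then there is an unsplittable flow y for S with $\|y-\sum_{i\in S}d_ig^{t_i}\|=O(\sqrt L+qJ)$.*

*Proof* Let $w_j:=\sum_{i\in B_j}d_ig^{t_i}$, so that $G_{B_j}\le w_j\le4G_{B_j}$. Put

$$\lambda_j:=\frac{\rho_j^{1/4}}{\sqrt L}\le1,\qquad\eta_j:=\frac{\lambda_j\rho_{j+1}}{256\,\rho_j},\qquad\Delta_j:=2\lambda_jL.$$

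For $j=0,\dots,J$ we construct a flow $z_j$ for $B_j$ satisfying

$$z_j(M)\ \le\ 32\bigl(\rho_jG_S(M)+Lh\bigr)\qquad\text{for all }h\text{ and }M\in\mathcal M_h,\tag{9}$$

and turn it into an unsplittable flow $y_j$. By (6), we may start with $z_0:=w_0$.

*Step 1: Routing $B_j$.* Cut the intervals in (ii) into pieces of length at most $\eta_j$. This divides $B_j$ into classes. By (8), their number $\nu_j$ satisfies

$$\nu_j\ \le\ q+4\rho_j/\eta_j\ \le\ q+2048\,\rho_j^{1/4}\sqrt L.\tag{10}$$

For a class C, let $\omega_C$ be its largest demand and $\xi_C$ the difference between its largest and smallest demands. Then $\xi_C\le\eta_j$ and $\sum_C\xi_C\le4\rho_j\le4$.

Write $z_j=\sum_{i\in B_j}d_if_i$ with unit flows $f_i$. For each class C, take any outcome $F_C$ of a rounding of $f_C:=\sum_{i\in C}f_i$, and split it into s-$t_i$-paths $P_i$, $i\in C$. The flow $y_j:=\sum_{i\in B_j}d_iP_i$ satisfies

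$$y_j-z_j=e_j+r_j^+-r_j^-,\tag{11}$$

where

$$e_j:=\sum_C\omega_C(F_C-f_C),\qquad r_j^+:=\sum_C\sum_{i\in C}(\omega_C-d_i)f_i,\qquad r_j^-:=\sum_C\sum_{i\in C}(\omega_C-d_i)P_i.$$

Both $e_j$ and $r^+_j-r^-_j$ are circulations, $\|e_j\|\le4\nu_j$, and $r_j^\pm\ge0$. Since all demands are at least 1, we have $\sum_Cf_C\le z_j$. For $M\in\mathcal M_h$, property (T1) gives $F_C(M)\le f_C(M)+h$. Hence

$$r_j^+(M)\le\eta_jz_j(M)\qquad\text{and}\qquad r_j^-(M)\le\sum_C\xi_CF_C(M)\le\eta_jz_j(M)+4h.\tag{12}$$

*Step 2: Passing $r_j^+-r_j^-$ to $B_{j+1}$.* Let $j<J$ and $M\in\mathcal M_h$. Using first (9), and then (6) together with $\lambda_jG_{B_{j+1}}\le w_{j+1}$, we get

$$\eta_jz_j(M)\ \le\ \lambda_j\Bigl(\tfrac{\rho_{j+1}}8G_S(M)+Lh\Bigr)\ \le\ w_{j+1}(M)+h\Delta_j.\tag{13}$$

The vector $z:=w_{j+1}-r_j^++r_j^-$ has the same excesses as $w_{j+1}$. By (12) and (13), it satisfies $z(M)\ge-h\Delta_j$. So (T2) provides a circulation $e_j'$ with $\|e_j'\|\le\Delta_j$ such that $z_{j+1}:=z+e_j'$ is a flow for $B_{j+1}$.

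It remains to check (9) for $z_{j+1}$. By (T1), (12), (13), and (6),

$$z_{j+1}(M)\ \le\ 2w_{j+1}(M)+2h\Delta_j+4h\ \le\ 32\rho_{j+1}G_S(M)+(12L+4)h,$$

and $12L+4\le32L$.

*Step 3: Adding up.* By (11), we have $y_j+z_{j+1}=z_j+w_{j+1}+e_j+e_j'$ for $j<J$. For $y:=\sum_jy_j$ this telescopes to

$$y-\sum_{j=0}^Jw_j=\sum_{j=0}^Je_j+\sum_{j=0}^{J-1}e_j'+(r_J^+-r_J^-).$$

The last term has norm at most $4\rho_Jk\le4$. By (10), the other terms have total norm at most

$$\sum_{j=0}^J(4\nu_j+\Delta_j)=O\Bigl(qJ+\sqrt L\,\sum_{j\ge0}\rho_j^{1/4}\Bigr).$$

Since $\rho_j\le2^{-j}$, the series is bounded by an absolute constant. □

*Proof of Theorem 5* Group the entries of $\bar d$ by the intervals $(2^{-\gamma-1}\bar d_{\max},\,2^{-\gamma}\bar d_{\max}]$, $\gamma=0,1,\dots$. This induces a grouping of the commodities. In case (a) the grouping is random, and we condition on it. The assignment within each group is then still uniform. Consider a group S of n commodities, and scale its entries of $\bar d$ to lie in $(1,2]$.

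(a) Sort the n values. Keep the lower or the upper $\lfloor n/2\rfloor$ of them, whichever have the smaller range, and repeat with the values kept. After κ steps, $\lfloor2^{-\kappa}n\rfloor$ values remain, and they lie in an interval of length $2^{-\kappa}$.

Let $S_j$ be the set of commodities that receive the values remaining after $\kappa_j$ steps. Put $B_j:=S_j\setminus S_{j+1}$ for $j<J$, and $B_J:=S_J$. Then (ii) holds with $q=1$. Moreover, $B_j$ is a uniformly random subset of S of a fixed size between $\rho_jn/2-1$ and $\rho_jn$.

(b) The demands lie in $[1,4]$. The variable $d_i/\sigma$ is uniform on an interval of length $\bar d_i\in(1,2]$. Its fractional part $u_i$ therefore has density between $\frac12$ and 2 on $[0,1)$.

Put $B_j:=\{i\in S:\rho_{j+1}\le u_i<\rho_j\}$ for $j<J$, and $B_J:=\{i\in S:u_i<\rho_J\}$. Commodities join $B_j$ independently, with probabilities in $[\rho_j/4,2\rho_j]$. The demands in $B_j$ lie in the intervals $[\sigma r,\sigma(r+\rho_j))$ for integers $1\le r\le4/\sigma$. Thus (ii) holds with $q=4/\sigma$.

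In both cases Lemma 4 applies to each $B_j$. Over all groups there are at most $k(J+1)\le N^2$ such sets, so (i) holds for all of them with probability at least $1-1/N$. Apply Proposition 1 to every group and undo the scaling. The scaling factors sum to at most $\bar d_{\max}\le d_{\max}$, so the total error is $O(\sqrt{\log N}+q\log\log N)\,d_{\max}$. This proves both parts. □

## 4 Conclusion

For worst-case instances with many destinations, our results fall short of improving Theorem 3, and the question whether error $O(d_{\max})$ is always attainable remains open. The method needs a reserve that is present throughout the network and whose demands lie in a few short intervals. An adversary can prevent this by placing different demand values in different regions.

In Theorem 4, each of the up to $\log^*k$ reserves pays for a rounding of its own. We expect that this loss can be avoided.

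**Conjecture 1** There is a constant C such that, in every instance with a single destination node, each flow is a convex combination of unsplittable flows with error at most $C\,d_{\max}$.

It would also be interesting to reduce the dependence on the number of destinations in Corollary 1 from linear to logarithmic. Finally, Theorem 5 gives no cost guarantee, and its splitting ratios must be fixed before the demands are drawn. We do not know whether either restriction can be removed.
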